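# A FIXED-STORAGE VARIANT OF LSQR WITH A MONOTONE TRUST REGION PATH UNDER SUFFICIENTLY SMALL ROUNDING ERRORS

Claude

*Autonomous unpublished manuscript*

The purpose of this paper is to remove the assumption of exact arithmetic from Lukšan's theorem that LSQR generates a trust region path. We give a recurrence which produces the LSQR iterates in exact arithmetic, uses the same two matrix-vector products per step, and stores a fixed number of vectors. With errors of relative size $\varepsilon$, its model values still decrease strictly and the norms of its iterates still increase strictly, until a scaled, smoothed gradient norm falls to order $\varepsilon^{1/3}$. No assumption on rank or conditioning is needed. Down to order $\varepsilon^{1/4}$, the optimal order of the worst-case convergence bound is also preserved. With perturbed products, unmodified LSQR has no such monotonicity guarantee for any power of $\varepsilon$.

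## 1. INTRODUCTION

A trust region method for nonlinear least squares approximately minimizes the model

$$Q(d)=\tfrac12\|b-Ad\|^2-\tfrac12\|b\|^2$$

over a ball $\|d\|\le\Delta$. Here $A\in R^{m\times n}$ is the Jacobian matrix and $-b$ is the vector of residuals. We write

$$B=A^TA,\qquad r(d)=A^T(b-Ad),\qquad g=-r(0)\ne0,\qquad \kappa=\|A\|\,\|A^+\|,$$

where $A^+$ is the pseudoinverse. The minimum of $Q$ over the ball is denoted by $Q^*(\Delta)$, and its minimum over $R^n$ by $Q^*$.

An iterative solver produces vectors $d_0=0,d_1,\dots,d_k$. The polygon joining them, called the *path*, is followed until it leaves the ball. Lukšan [10] requires four properties of these vectors:

(A) $\|r(d_k)\|\le\omega\|g\|$ for a prescribed $0<\omega<1$.

(B) $Q(d_i)<Q(d_{i-1})$ for $1\le i\le k$.

(C) $\|d_i\|>\|d_{i-1}\|$ for $1\le i\le k$.

(D) $Q(\lambda d_1)\le-\frac12\|g\|\|\lambda d_1\|$ for $0\le\lambda\le1$, and $Q(d_i)\le-\frac12\|g\|^2/\|B\|$ for $1\le i\le k$.

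Steihaug [15] established them for conjugate gradients. Theorems 2.1–2.3 of [10] establish them for the LSQR algorithm [14], the central one being Theorem 2.2, which gives (B) and (C). Yuan [19] later showed that the boundary point of the conjugate gradient path attains half of the optimal decrease; see [2] for least squares. Monotonicity was extended to minimum residual methods in [4], and truncated quasi-Newton and incomplete orthogonalization methods are treated in [1].

These results assume exact arithmetic. In finite precision the model values are well understood [5], [16], because their decrease depends only on orthogonality between neighbouring vectors. The classical proofs of (C), however, use orthogonality to all earlier vectors, which rounding errors destroy. Full reorthogonalization restores it, at the price of storage growing with the number of steps (see [3], [9]). We know of no earlier result giving (B) and (C) under rounding errors with fixed storage and a convergence bound of conjugate gradient type.

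Section 2 derives (C) from a relation between $d_i$, its residual and three stored vectors. Section 3 shows that errors in this relation only add up, and contains the main results, Theorems 3.1 and 3.2. Section 4 applies them to the trust region step. The Appendix shows that LSQR has to be modified to obtain such a theorem.

Several ingredients are borrowed. The description of a conjugate direction as a shortest combination of gradients goes back to [7] and [18]. Stored bases are compressed by small orthogonal matrices in [17]. Retaining a few aggregated vectors in order to secure an accelerated rate is an idea of Nemirovsky and Yudin [12].

## 2. COMPRESSED BASES AND LINEAR LEAST SQUARES

All operations in this section are exact. Products with an empty matrix are zero.

**Algorithm 2.1.**

**Step 1:** Set $d_0=0$, $r_0=A^Tb$, $\tau_0=0$ and $i=1$. Let the matrix $N_0$ and the vector $h_0$ be empty.

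**Step 2:** Find $\theta_i$ minimizing $\|r_{i-1}-N_{i-1}\theta\|$ and set $p_i=r_{i-1}-N_{i-1}\theta_i$. Stop if $\|p_i\|$ does not exceed a given nonnegative tolerance.

**Step 3:** Compute
$$\sigma_i=\|Ap_i\|,\quad q_i=A^T(Ap_i)/\sigma_i,\quad \eta_i=\|p_i\|^2/\sigma_i,\quad \gamma_i=\eta_i/\sigma_i,$$
$$d_i=d_{i-1}+\gamma_ip_i,\qquad r_i=r_{i-1}-\eta_iq_i,\qquad \tau_i=\tau_{i-1}+\gamma_i .$$

**Step 4:** Choose a matrix $\Omega_i$ with at most two orthonormal columns whose range contains $h_{i-1}$ and $\theta_i$. Set
$$N_i=[N_{i-1}\Omega_i,\ q_i],\qquad h_i=\begin{bmatrix}\Omega_i^T(h_{i-1}-\gamma_i\theta_i)\\ \tau_i\eta_i\end{bmatrix}.$$
Increase $i$ by one and go to Step 2.

The matrix $N_i$ has at most three columns. Thus one iteration costs a product with $A$, a product with $A^T$, and $O(m+n)$ further operations. For the analysis only, we define

$$z_i=p_i/\sigma_i,\qquad Z_i=[Z_{i-1}\Omega_i,\ z_i],\qquad \varphi_i=\begin{bmatrix}-\Omega_i^T\theta_i\\ \eta_i\end{bmatrix},\tag{2.1}$$

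with $Z_0$ empty.

**Lemma 2.1.** After each iteration,

$$r_i=r(d_i),\quad N_i=BZ_i,\quad Z_i^TBZ_i=I,\quad Z_i^Tr_i=0,\quad \|Z_i\|_F^2\le\tau_i,\tag{2.2}$$

$$d_i=\tau_ir_i+N_ih_i,\qquad p_i=r_i+N_i\varphi_i.\tag{2.3}$$

Moreover, $p_{i+1}=0$ only if $r_i=0$.

P r o o f. We use induction. Step 2 gives $N_{i-1}^Tp_i=0$ and $p_i^Tr_{i-1}=\|p_i\|^2$. Since $0\ne p_i\in\mathcal R(A^T)$, we have $\sigma_i>0$. Hence

$$q_i=Bz_i,\quad Z_{i-1}^TBz_i=0,\quad z_i^TBz_i=1,\quad z_i^Tr_{i-1}=\eta_i,\quad \|z_i\|^2=\gamma_i,\quad \gamma_ip_i=\eta_iz_i,$$

and (2.2) follows. By the choice of $\Omega_i$,

$$\tau_ir_i+N_ih_i=\tau_ir_{i-1}+N_{i-1}(h_{i-1}-\gamma_i\theta_i)=\tau_{i-1}r_{i-1}+N_{i-1}h_{i-1}+\gamma_ip_i\tag{2.4}$$

and $r_i+N_i\varphi_i=r_{i-1}-N_{i-1}\theta_i$. This proves (2.3). Finally, (2.2) gives $\theta_{i+1}=-Z_i^Tp_{i+1}$, so $p_{i+1}=0$ implies $r_i=0$. □

**Lemma 2.2.** The vectors $d_i$ are the LSQR iterates, and

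$$\|p_{i+1}\|^{-2}=\sum_{j=0}^i\|r_j\|^{-2}.\tag{2.5}$$

P r o o f. LSQR has the same iterates as the conjugate gradient method for $Bd=A^Tb$ [14]. The residuals of that method are mutually orthogonal, and its next direction is parallel to $\sum_{j\le i}r_j/\|r_j\|^2$ [7]. Scale this vector so that the coefficients of the $r_j$ sum to one. The result is the shortest vector in the affine hull $H_i$ of $r_0,\dots,r_i$. Its norm is given by (2.5), and it lies on the segment between $r_i$ and the shortest vector of $H_{i-1}$.

Suppose that the two methods agree up to $d_i$ and that $p_i$ is the shortest vector of $H_{i-1}$. The set $r_i+\mathcal R(N_i)$ lies in $H_i$, since $\eta_jq_j=r_{j-1}-r_j$. By (2.3) it contains the segment between $p_i$ and $r_i$. Its shortest vector $p_{i+1}$ is therefore the shortest vector of $H_i$. Both methods then perform an exact line search. □

For a point $d=d_{i-1}+\lambda(d_i-d_{i-1})$ of the path, $0\le\lambda\le1$, we put

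$$t=\tau_{i-1}+\lambda\gamma_i,\qquad h=h_{i-1}-\lambda\gamma_i\theta_i,\qquad w=AZ_{i-1}h+t\lambda\eta_iAz_i.\tag{2.6}$$

The next theorem recovers the results of Lukšan and Yuan from Lemma 2.1 alone. Its proof is the one we shall perturb. Inequality (2.8) has the form known for proximal point methods [6].

**Theorem 2.1.** The norm increases strictly along the path, and

$$\|d_i\|^2-\|d_{i-1}\|^2=2(\tau_{i-1}+\tau_i)\big(Q(d_{i-1})-Q(d_i)\big)>0.\tag{2.7}$$

Every point $d$ of the path satisfies

$$t\big(Q(d)-Q(u)\big)\le d^Tu-\tfrac12\|d\|^2\qquad\text{for all }u\in R^n,\tag{2.8}$$

and consequently $Q(d)\le Q^*(\|d\|/2)\le\frac12Q^*(\|d\|)$.

P r o o f. By (2.3), $d=tr_{i-1}+N_{i-1}h$. Hence $Z_{i-1}^Td=h$ and $z_i^Td=t\eta_i$. The derivative of $\|d\|^2$ with respect to $\lambda$ is therefore $2t\eta_i^2$. Also $Q(d_{i-1})-Q(d)=(\lambda-\lambda^2/2)\eta_i^2$. This proves the monotonicity and (2.7).

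Let $t>0$. We have $d=tr(d)+A^Tw$ and

$$\|w\|^2=\|Z_{i-1}^Td\|^2+\lambda^2(z_i^Td)^2\le(\tau_{i-1}+\lambda^2\gamma_i)\|d\|^2\le t\|d\|^2 .$$

Thus

$$t\big(Q(d)-Q(u)\big)=(d-A^Tw)^T(u-d)-\tfrac t2\|A(u-d)\|^2\le d^T(u-d)+\frac{\|w\|^2}{2t},\tag{2.9}$$

which gives (2.8). The right hand side of (2.8) is nonpositive for $\|u\|\le\|d\|/2$. The last inequality of the theorem follows from convexity and $Q(0)=0$. □

## 3. THE PATH IN INEXACT ARITHMETIC

Let $\langle a\rangle$ denote an arbitrary scalar, vector or matrix of norm at most $\varepsilon a$. An *$\varepsilon$-run* of Algorithm 2.1 is a computation with $d_0=0$, $\tau_0=0$, $r_0=A^Tb+\langle\|A\|\|b\|\rangle$ and

$$\begin{aligned}
p_i&=r_{i-1}-N_{i-1}\theta_i+\langle\|r_{i-1}\|+\|N_{i-1}\|\|\theta_i\|\rangle,\\
N_{i-1}^Tp_i&=\langle\|N_{i-1}\|\|p_i\|\rangle,\\
\sigma_i&=\|Ap_i\|+\langle\|A\|\|p_i\|\rangle,\qquad \sigma_iq_i=Bp_i+\langle\|A\|^2\|p_i\|\rangle,\\
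\eta_i&=(1+\langle1\rangle)\|p_i\|^2/\sigma_i,\qquad \gamma_i=(1+\langle1\rangle)\eta_i/\sigma_i,\\
\tau_i&=(1+\langle1\rangle)(\tau_{i-1}+\gamma_i),\\
d_i&=d_{i-1}+\gamma_ip_i+\langle\|d_{i-1}\|+\gamma_i\|p_i\|\rangle,\\
r_i&=r_{i-1}-\eta_iq_i+\langle\|r_{i-1}\|+\eta_i\|q_i\|\rangle,\\
N_i&=[N_{i-1}\Omega_i+\langle\|N_{i-1}\|\rangle,\ q_i],\\
h_i&=\begin{bmatrix}\Omega_i^T(h_{i-1}-\gamma_i\theta_i)\\ \tau_i\eta_i\end{bmatrix}+\langle\|h_{i-1}\|+\gamma_i\|\theta_i\|+\tau_i\eta_i\rangle .
\end{aligned}\tag{3.1}$$

Here $\Omega_i$ is some matrix with exactly orthonormal columns such that $(I-\Omega_i\Omega_i^T)v=\langle\|v\|\rangle$ for $v=h_{i-1}$ and $v=\theta_i$. A *breakdown* means $\sigma_i\le0$.

These are the standard floating-point error bounds when Householder transformations are used in Steps 2 and 4, with $p_i$ obtained by transforming back the trailing part of the transformed right hand side [8, Chapters 3, 19, 20]. Barring underflow and overflow, $\varepsilon$ is then the unit roundoff times a low degree polynomial in $m$ and $n$. The model also admits inexact products with $A$ and $A^T$.

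Fix $0<\mu<1$, and let $k$ be the number of iterations completed before the test

$$\|p_{k+1}\|\le\mu\|A\|\|b\|\tag{3.2}$$

is first met. Throughout this section we assume

$$\delta:=\varepsilon/\mu^3\le\delta_0,\tag{3.3}$$

where $\delta_0>0$ is a sufficiently small absolute constant. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

Relations (3.1) and (3.2) are invariant under scaling, so in the lemmas and proofs we take $\|A\|=\|b\|=1$. We write $K=1/\mu$, so that $\delta=\varepsilon K^3$. We keep definitions (2.1) and (2.6), and put

$$x_i=\sum_{j\le i}\eta_jz_j,\qquad \rho_i=b-Ax_i,\qquad m_i=\|p_i\|^{-2}.$$

Whenever $\sigma_i>0$, (3.1) gives

$$\begin{gathered}q_i=Bz_i+O(\varepsilon\|z_i\|),\qquad \|Az_i\|=1+O(\varepsilon\|z_i\|),\qquad \|z_i\|\ge1-\varepsilon,\\ \gamma_i=(1+O(\varepsilon))\|z_i\|^2=(1+O(\varepsilon))m_i\eta_i^2.\end{gathered}\tag{3.4}$$

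In particular $\gamma_i\ge1/2$ and $\eta_i\ge1/(2K)$ for $i\le k$.

**Lemma 3.1.** No breakdown occurs, and $k\le2K$. For $i\le k$ we have $\sum_{j\le i}\eta_j^2\le2$, $\|\rho_i\|\le1$, and

$$\tau_i\le3m_i,\qquad \|Z_i\|_F^2\le\sum_{j\le i}\|z_j\|^2=(1+O(\varepsilon K))\tau_i,\tag{3.5}$$

$$\|N_i\|\le2,\qquad\|r_i\|\le2,\qquad\|\theta_{i+1}\|\le3,\tag{3.6}$$

$$N_i=BZ_i+O(\varepsilon K),\qquad r_i=A^T\rho_i+O(\varepsilon K),\qquad Z_i^Tr_i=O(\varepsilon K^2),\tag{3.7}$$

$$Z^TBZ=I+O(\delta)\quad\text{for } Z=[Z_{i-1},z_i]\text{ and for }Z=Z_i,\tag{3.8}$$

$$\rho_{i-1}^TAz_i=(1+O(\delta))\eta_i,\tag{3.9}$$

$$m_i-m_{i-1}\ge(1-C\delta)(\eta_{i-1}^{-2}+\eta_i^{-2}),\tag{3.10}$$

where $m_0$ and $\eta_0^{-2}$ are read as zero.

P r o o f. Let $H(i)$ be the statement that $i\le2K$ iterations have been completed, with

$$\sum_{j\le i}\eta_j^2\le2,\qquad m_1\le\dots\le m_i<K^2,\qquad \|\rho_j\|\le1\ \ (j\le i).$$

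Clearly $H(0)$ holds.

*First part: $H(i)$ implies (3.5)–(3.8) for all indices $j\le i$.* Relation (3.5) follows from (3.4). By the Cauchy–Schwarz inequality,

$$\|Z_j\|\le2/\|p_j\|\le2K,\qquad \sum_{l\le j}\|z_l\|\le CK^{3/2},\qquad \sum_{l\le j}\eta_l\|z_l\|\le CK.\tag{3.11}$$

Also $\|q_j\|\le2$ by (3.4).

Bounds (3.6) hold at index zero. Assume them for all indices below $j$. Then, up to iteration $j$, the errors in $p_l$, $r_l$ and $N_l$ in (3.1) are $O(\varepsilon)$, and

$$p_l^Tr_{l-1}=\|p_l\|^2+O(\varepsilon\|p_l\|),\qquad p_l=r_l+N_l\varphi_l+O(\varepsilon).\tag{3.12}$$

Each estimate below is a sum of such local errors, so its constant does not grow during the induction.

The matrices $F_l=N_l-BZ_l$ satisfy

$$F_l=[F_{l-1}\Omega_l+O(\varepsilon),\ O(\varepsilon\|z_l\|)].$$

This recurrence is linear, and multiplication by $\Omega_l$ increases neither the spectral nor the Frobenius norm. The errors in the first block contribute at most $C\varepsilon j$. The appended columns contribute at most $C\varepsilon(\sum\|z_l\|^2)^{1/2}$. Thus $F_j=O(\varepsilon K)$.

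The difference $r_l-A^T\rho_l$ changes by $O(\varepsilon+\varepsilon\eta_l\|z_l\|)$ in iteration $l$. By (3.11) it is $O(\varepsilon K)$.

Next,

$$Z_{l-1}^TBz_l=(N_{l-1}-F_{l-1})^Tz_l=O(\varepsilon K\|z_l\|).\tag{3.13}$$

By this and (3.4), appending $z_l$ increases $\|Z^TBZ-I\|$ by at most $C\varepsilon K\|z_l\|$. Compression by $\Omega_l$ does not increase it. Summation gives (3.8), and the bounds $\|N_j\|\le1+C\delta\le2$ and $\|r_j\|\le2$ follow.

From (3.4), (3.12) and (3.13),

$$Z_{l-1}^Tq_l=O(\varepsilon K\|z_l\|),\qquad z_l^Tq_l=1+O(\varepsilon K\|z_l\|),\qquad z_l^Tr_{l-1}=\eta_l+O(\varepsilon K).$$

Therefore $\|Z_l^Tr_l\|\le\|Z_{l-1}^Tr_{l-1}\|+C\varepsilon K(1+\eta_l\|z_l\|)$. Summation completes (3.7).

It remains to bound $\theta=\theta_{j+1}$. Multiplying the equation for $p_{j+1}$ by $Z_j^T$ gives

$$\theta=-Z_j^Tp_{j+1}+O(\varepsilon K^2)+O(\delta\|\theta\|).\tag{3.14}$$

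By (3.12), $p_{j+1}-p_j=-N_j(\theta+\varphi_j)+O(\varepsilon(1+\|\theta\|))$, where $\|\varphi_j\|\le4$. Hence

$$p_{j+1}^T(p_{j+1}-p_j)=O\big(\varepsilon(1+\|\theta\|)\|p_{j+1}\|\big),\tag{3.15}$$

so $\|p_{j+1}\|\le\|p_j\|+C\varepsilon(1+\|\theta\|)$. Together with (3.11) and (3.14), this gives $\|\theta\|\le2+C\delta(1+\|\theta\|)$. Thus $\|\theta\|\le3$.

*Second part: $H(i)$ and $\|p_{i+1}\|>\mu$ imply $H(i+1)$, and also (3.9), (3.10) at index $i+1$.* Write $p=p_{i+1}$. By (3.1), (3.6) and (3.7),

$$\rho_i^TAp=\|p\|^2+O(\varepsilon K\|p\|)=(1+O(\varepsilon K^2))\|p\|^2 .$$

Since $\|\rho_i\|\le1$, we get $\|Ap\|\ge\mu\|p\|/2$. Hence $\sigma_{i+1}>0$, $\|z_{i+1}\|\le3K$, and (3.9) holds. It follows that

$$\|\rho_i\|^2-\|\rho_{i+1}\|^2=(1+O(\delta))\eta_{i+1}^2.$$

The same holds at all earlier indices. Thus $\|\rho_{i+1}\|\le1$ and $\sum_{j\le i+1}\eta_j^2\le2$.

Put $P_0=0$ and $P_j=m_jp_j=(1+O(\varepsilon))z_j/\eta_j$. By (3.15), $P_{i+1}^TP_i=(1+O(\varepsilon K))m_i$. Since $m_i\le2K^2\eta_i^{-2}$,

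$$\|P_{i+1}-P_i\|^2=m_{i+1}-m_i+O(\delta\eta_i^{-2}).$$

Relation (3.13) applies with $l=i+1$ and gives $z_i^TBz_{i+1}=O(\delta)$ for $i\ge1$. Therefore

$$\|A(P_{i+1}-P_i)\|^2=(1+O(\delta))(\eta_i^{-2}+\eta_{i+1}^{-2}).$$

As $\|A\|=1$, the last two displays prove (3.10). In particular $m_{i+1}>m_i$. Summing (3.10), we obtain

$$K^2>m_{i+1}\ge\frac12\sum_{j\le i+1}\eta_j^{-2}\ge\frac{(i+1)^2}{2\sum_{j\le i+1}\eta_j^2}\ge\frac{(i+1)^2}4 .$$

Thus $H(i+1)$ holds. □

We now turn to the computed vectors $d_i$. Put $s_i=d_i-d_{i-1}$.

**Lemma 3.2.** For $1\le i\le k$,

$$\|d_i\|\le2\sqrt{\tau_i},\qquad s_i=\eta_iz_i+O(\varepsilon K),\qquad d_i=x_i+O(\varepsilon K\sqrt{\tau_i}).\tag{3.16}$$

If $d=d_{i-1}+\lambda s_i$ and $x=x_{i-1}+\lambda\eta_iz_i$ with $0\le\lambda\le1$, then $\|h\|\le5t$ and

$$d=tr_{i-1}+N_{i-1}h+O(\varepsilon Kt),\qquad d=x+O(\varepsilon Kt),\tag{3.17}$$

$$p_i^Td=(1+O(\delta))\,t\|p_i\|^2,\qquad t\le2K\|d\|.\tag{3.18}$$

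P r o o f. The numbers $\tau_i$ increase, because $\gamma_i\ge1/2$ and $\varepsilon\tau_i=O(\delta)$. By (3.1) and (3.5),

$$\|d_i\|\le(1+C\varepsilon K)\sum_{j\le i}\eta_j\|z_j\|\le2\sqrt{\tau_i}.$$

Hence $s_i-\eta_iz_i=O(\varepsilon\sqrt{\tau_i})$, which gives (3.16).

The recurrence for $h_i$ is linear. The terms $\gamma_j\theta_j$ contribute at most $3(1+C\varepsilon K)\tau_i$ to its norm. The appended coordinates contribute at most $\tau_i(\sum\eta_j^2)^{1/2}\le\sqrt2\tau_i$. If $\|h_j\|\le5\tau_j$ for $j<i$, the errors contribute $O(\varepsilon K\tau_i)$. By induction $\|h_i\|\le5\tau_i$, and so $\|h\|\le5t$.

Identity (2.4) therefore holds up to $O(\varepsilon\tau_i)$. The vector $d_i-\tau_ir_i-N_ih_i$ thus changes by $O(\varepsilon\tau_i)$ in iteration $i$, and it is $O(\varepsilon K\tau_i)$.

We have $\sqrt{\tau_{i-1}}\le2\tau_{i-1}\le2t$ and $\|p_i\|\le\|p_1\|\le2$. So $\lambda s_i$ differs by $O(\varepsilon t)$ from each of $\lambda\gamma_i(r_{i-1}-N_{i-1}\theta_i)$ and $\lambda\eta_iz_i$. This proves (3.17). Multiplying its first relation by $p_i^T$ gives $p_i^Td=t\|p_i\|^2+O(\varepsilon Kt\|p_i\|)$, and (3.18) follows. □

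**Theorem 3.1.** There are absolute constants $\delta_0>0$ and $C$ with the following property. Let $A$, $b$ be arbitrary with $A^Tb\ne0$, and let $0<\mu<1$ and $\delta=\varepsilon/\mu^3\le\delta_0$. Then every $\varepsilon$-run of Algorithm 2.1 meets the test (3.2) without breakdown after $k\le2/\mu$ iterations, and the following statements hold.

(a) Conditions (B) and (C) hold with no error term. The norm increases strictly along the whole path, and

$$\|d_i\|^2-\|d_{i-1}\|^2=2(1+O(\delta))(\tau_{i-1}+\tau_i)\big(Q(d_{i-1})-Q(d_i)\big),\qquad 1\le i\le k.$$

(b) If $k\ge1$, condition (D) holds with $\frac12-C\delta$ in place of $\frac12$. Every point $d$ of the path satisfies

$$Q(d)\le(\tfrac12-C\delta)\,Q^*(\|d\|).$$

(c) We have $\|r_i-r(d_i)\|\le C\delta\mu\|A\|\|b\|$ for $i\le k$. Both $\|r_k\|$ and $\|r(d_k)\|$ are at most $3\kappa\mu\|A\|\|b\|$.

P r o o f. (a) By (3.16), $b-Ad_{i-1}=\rho_{i-1}+O(\varepsilon K^2)$ and $As_i=\eta_iAz_i+O(\varepsilon K)$. Since $\eta_i\ge1/(2K)$, both $\varepsilon K^2\eta_i$ and $\varepsilon K$ are $O(\delta\eta_i^2)$. Thus (3.4) and (3.9) show that $(b-Ad_{i-1})^TAs_i$ and $\|As_i\|^2$ are both $(1+O(\delta))\eta_i^2$. Hence

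$$Q(d_{i-1})-Q(d_{i-1}+\lambda s_i)=(1+O(\delta))(\lambda-\lambda^2/2)\eta_i^2,\qquad0\le\lambda\le1.\tag{3.19}$$

This proves (B).

Relation (3.18) with $\lambda=0$ gives $\gamma_ip_i^Td_{i-1}=(1+O(\delta))\tau_{i-1}\eta_i^2$. Replacing $\gamma_ip_i$ by $s_i$ changes this product by at most

$$\varepsilon\|d_{i-1}\|(\|d_{i-1}\|+\gamma_i\|p_i\|)\le C\varepsilon\tau_{i-1}(1+K\eta_i^2)\le C\delta\tau_{i-1}\eta_i^2 .$$

Using also (3.16), we get

$$d_{i-1}^Ts_i=(1+O(\delta))\tau_{i-1}\eta_i^2\ge0,\qquad \|s_i\|^2=(1+O(\delta))\gamma_i\eta_i^2>0.\tag{3.20}$$

Expansion of $\|d_{i-1}+\lambda s_i\|^2$ proves the rest of (a).

(b) Since $\|p_1\|=(1+O(\delta))\|g\|$, we have $\eta_1^2=(1+O(\delta))\|g\|\|d_1\|$ and $\eta_1^2\ge(1-C\delta)\|g\|^2$. The modified condition (D) now follows from (3.19).

Let $d\ne0$ and $x$ be as in Lemma 3.2. By (3.18), $\varepsilon K^2t\le2\delta\|d\|$. Multiplying (3.17) by $Z_{i-1}^T$ and using (3.7), (3.8), we obtain

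$$Z_{i-1}^Td=h+O(\delta\|h\|)+O(\delta\|d\|).$$

For $i=1$ the vector $h$ is empty, and otherwise $\tau_{i-1}\ge1/2$. In both cases (3.5) gives $\|h\|^2\le(1+C\delta)\tau_{i-1}\|d\|^2$. By (3.18), $z_i^Td=(1+O(\delta))t\eta_i$, so $(t\eta_i)^2\le(1+C\delta)\gamma_i\|d\|^2$. By (3.8), the vector $w$ in (2.6) therefore satisfies

$$\|w\|^2\le(1+C\delta)\,t\|d\|^2 .$$

Relations (3.7) and (3.17) give $d=tr(x)+A^Tw+O(\delta\|d\|)$ and $x=d+O(\delta\|d\|)$. Repeating (2.9) at the point $x$, we find

$$t\big(Q(x)-Q(u)\big)\le d^Tu-(\tfrac12-C\delta)\|d\|^2\qquad\text{for }\|u\|\le\|d\|.$$

Take for $u$ the multiple $\frac12-C\delta$ of a minimizer of $Q$ on the ball of radius $\|d\|$. By convexity,

$$Q(x)\le Q(u)\le(\tfrac12-C\delta)Q^*(\|d\|).$$

By (3.9) and (3.19), both $Q(x)$ and $Q(d)$ equal $-\frac12\sum_{j<i}\eta_j^2-(\lambda-\lambda^2/2)\eta_i^2$ up to factors $1+O(\delta)$. This proves (b).

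(c) The first assertion follows from (3.7) and (3.16), since $\varepsilon K^2=\delta\mu$. Let $p'$ be the orthogonal projection of $p_{k+1}$ onto $\mathcal R(A^T)$. By (3.6) and (3.7), $p_{k+1}-p'=O(\varepsilon K)$. Hence

$$Z_k^Tp_{k+1}=(AZ_k)^T(A^+)^Tp'+O(\delta\mu).$$

Now (3.8) and (3.14) give $\|\theta_{k+1}\|\le(1+C\delta)\kappa\mu$. Since $r_k=p_{k+1}+N_k\theta_{k+1}+O(\varepsilon)$ and $\|N_k\|\le1+C\delta$, we obtain $\|r_k\|\le(2+C\delta)\kappa\mu$. This proves (c). □

For $\varepsilon=0$ every $\mu$ is admissible. By Lemma 2.2, Theorem 3.1 then contains Theorems 2.2 and 2.3 of [10].

An $\varepsilon$-run need not stay close to the exact LSQR iterates, so its speed of convergence requires a separate proof.

**Theorem 3.2.** In the setting of Theorem 3.1, assume that $\delta'=\varepsilon/\mu^4\le\delta_0$. Let $R_i$ be the distance from $d_i$ to the set of minimizers of $Q$. Then, for $0\le i<j\le k$,

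$$Q(d_j)-Q^*\le(1+C\delta')\frac{\|A\|^2R_i^2}{(2(j-i)-1)^2}.\tag{3.21}$$

In particular, any $\lceil2\kappa\rceil$ consecutive iterations reduce $Q-Q^*$ by a factor of at least four, and $k\le C\kappa\log(2/\mu)$.

P r o o f. Let $d^*$ be the minimizer nearest to $d_i$. Put $y_l=d^*-d_l$ and

$$E_l=\|Ay_l\|^2=2(Q(d_l)-Q^*)\le1.$$

Since $j-i\le2K$, (3.21) is trivial if $R_i\ge3K$ or $E_j=0$. Assume that neither holds. By (3.19),

$$E_{l-1}-E_l=(1+O(\delta))\eta_l^2,\qquad E_{l-1}\ge1/(8K^2),\qquad 1\le l\le k.\tag{3.22}$$

Suppose that $\|y_{l-1}\|\le3K$, which is true for $l=i+1$. By (3.7), $p_l=A^T\rho_{l-1}-BZ_{l-1}\theta_l+O(\varepsilon K)$. By (3.7), (3.8) and (3.16),

$$\rho_{l-1}^TAy_{l-1}=E_{l-1}+O(\varepsilon K^2),\qquad Z_{l-1}^TBy_{l-1}=(AZ_{l-1})^T(b-Ad_{l-1})=O(\varepsilon K^2).$$

Using (3.22), we conclude that

$$p_l^Ty_{l-1}=(1+O(\delta'))E_{l-1},\qquad s_l^Ty_{l-1}=(1+O(\delta'))\gamma_lE_{l-1}.\tag{3.23}$$

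Together with (3.4), (3.20) and (3.22), this gives

$$\|y_{l-1}\|^2-\|y_l\|^2=(1+O(\delta'))\gamma_l(E_{l-1}+E_l)=(1+O(\delta'))m_l(E_{l-1}^2-E_l^2)>0 .$$

Thus $\|y_l\|\le3K$, and these relations hold for all $i<l\le j$.

By (3.23), $\|y_{j-1}\|^2\ge(1-C\delta')m_jE_{j-1}^2$. Summation by parts, followed by (3.10) and (3.22), yields

$$\begin{aligned}(1+C\delta')R_i^2&\ge m_{i+1}E_i^2+\sum_{l=i+1}^{j-1}(m_{l+1}-m_l)E_l^2\\&\ge(1-C\delta)\left[\sum_{l=i+1}^{j-1}\frac{E_{l-1}^2+E_l^2}{E_{l-1}-E_l}+\frac{E_{j-1}^2}{E_{j-1}-E_j}\right].\end{aligned}$$

Put $a_l=1/E_l-1/E_{l-1}$, so that $\sum_{i<l\le j}a_l\le1/E_j$. The bracket is at least $\sum_{i<l<j}2/a_l+1/a_j$. By the Cauchy–Schwarz inequality, this is at least

$$\big(\sqrt2(j-i-1)+1\big)^2E_j\ge\tfrac12\big(2(j-i)-1\big)^2E_j .$$

This proves (3.21).

Since $R_i^2\le2\kappa^2(Q(d_i)-Q^*)$, the reduction factor for $j-i=\lceil2\kappa\rceil$ is at most $\frac29(1+C\delta')\le\frac14$. The bound on $k$ follows from $E_0\le1$ and (3.22). □

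The optimal worst-case error after $j$ exact iterations, uniformly in the dimension, is $\|A\|^2R_0^2/(2(2j+1)^2)$ [11]. The iteration count implied by (3.21) exceeds the optimal one by a factor which tends to $\sqrt2$ as $j\to\infty$ and $\delta'\to0$.

## 4. TRUST REGION STEP FOR NONLINEAR LEAST SQUARES

Let $\Delta>0$ and $0<\omega<1$. Follow the path of Algorithm 2.1 until it reaches the sphere $\|d\|=\Delta$ or a vertex with $\|r_i\|\le\frac12\omega\|r_0\|$. Let $d$ be the point reached. This rule can replace Steps 3.1–3.4 of Algorithm 3.1 in [10]. It requires no knowledge of $\kappa$, $\mu$ or $\varepsilon$. We regard the two stopping tests and the intersection with the sphere as exact.

**Corollary 4.1.** Put $\mu=\omega\|g\|/(8\kappa\|A\|\|b\|)$, and assume that $\delta=\varepsilon/\mu^3\le\delta_0$. Then, in every $\varepsilon$-run, the step $d$ is well defined, $\|d\|\le\Delta$, and

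$$Q(d)\le-(\tfrac12-C\delta)\|g\|\min(\|d\|,\|g\|/\|B\|).$$

If $\|d\|<\Delta$, then $\|Bd+g\|\le\omega\|g\|$. If $\|d\|=\Delta$, then $Q(d)\le(\frac12-C\delta)Q^*(\Delta)$, and the rest of the path up to $d_k$ lies outside the trust region.

P r o o f. We have $\|r_0\|=(1+O(\delta))\|g\|$. By Theorem 3.1(c),

$$\|r_k\|\le\tfrac38\omega\|g\|\le\tfrac12\omega\|r_0\|.$$

Hence $k\ge1$, and the rule stops no later than at $d_k$. At an interior stopping point the true gradient norm is at most $(\frac12+C\delta)\omega\|g\|\le\omega\|g\|$. The other assertions follow from Theorem 3.1(a), (b) and (3.19). □

These are the step conditions of Algorithm 1.1 in [10], with a slightly smaller Cauchy constant. Conditioning enters only in converting the test (3.2) into condition (A).

We have not optimized the constants or the powers of $\mu$, and we report no numerical experiments. We make no claim about iterations beyond the test (3.2), in particular about the finally attainable accuracy as compared with LSQR.

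## APPENDIX

We show that Theorem 3.1 has no analogue for unmodified LSQR, whatever power of $\mu$ is used in (3.3). By (2.5), the quantity corresponding to $\|p_n\|$ is $(\sum_{j<n}\|r(d_j)\|^{-2})^{-1/2}$. The example uses the familiar reappearance of a converged Ritz vector [5], [13]. Its errors are chosen adversarially and are not those of a particular machine.

**Proposition A.1.** For any $a>0$ and $c>0$, there exist a nonsingular problem of some order $n$, a number $0<\mu<1$, and a run of LSQR with the following properties. Each product of $A$ or $A^T$ with a unit vector has an error of at most $c\mu^a\|A\|$, and all other operations are exact. Moreover,

$$\Big(\sum_{j<n}\|r(d_j)\|^{-2}\Big)^{-1/2}>\mu\|A\|\|b\|,\qquad \|d_{n-1}\|>\max(\|d_n\|,\|A^{-1}b\|).$$

P r o o f. Fix an integer $J\ge3$ with $J+1>3a$, put $n=2J+1$, and let $s\to0+$. Constants in this proof may depend on $J$.

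Let $T$ be the symmetric tridiagonal matrix with diagonal $(1,s^J,\dots,s^J,1)$ and off-diagonal entries $-s^{J+1}$. For small $s$ its eigenvalues exceed $s^J/2$. Write $T=A^TA$, where $A$ is lower bidiagonal with positive diagonal, and let $b=e_1/A_{11}$. Then $A^Tb=e_1$, $\|A\|\to1$ and $\|b\|^2=(T^{-1})_{11}\to1$.

Exact bidiagonalization gives $u_i=v_i=(-1)^{i-1}e_i$. The exact iterate $x_i$ solves the leading $i\times i$ part of $Tx=e_1$. For $1\le j\le i<n$, its $j$-th component is asymptotic to $s^{j-1}$. Hence

$$e_1-Tx_i=\nu_ie_{i+1},\qquad \nu_i\sim s^{J+i},\qquad \nu_{n-1}\sim s^{3J}.$$

In (2.7) we have $\tau_n\le n\|T^{-1}\|$ and $Q(x_{n-1})-Q(x_n)\le\nu_{n-1}^2\|T^{-1}\|$. Therefore

$$\|x_n\|^2-\|x_{n-1}\|^2=O(s^{4J}).\tag{A.1}$$

Let $\lambda$ be the largest eigenvalue of the leading $J\times J$ block of $T$. Let $\zeta$ be its unit eigenvector with $\zeta_1>0$, extended by zeros, and let $\zeta'$ be $\zeta$ with its components reversed. Then $\lambda\to1$. The eigenvalue equations, read from the last row upward, give $|\zeta_j|\le2s^{J+1}|\zeta_{j-1}|$. Thus $\zeta\to e_1$, and with $\epsilon=s^{J(J+1)}$,

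$$T\zeta=\lambda\zeta+O(\epsilon),\qquad T\zeta'=\lambda\zeta'+O(\epsilon).$$

The unit vectors $\zeta$, $\zeta'$ have disjoint supports. So do the unit vectors $\xi=A\zeta/\sqrt\lambda$ and $\xi'=A\zeta'/\sqrt\lambda$. Put

$$W=I-(\zeta+\zeta')\zeta'^T,\qquad W'=I-(\xi+\xi')\xi'^T.$$

Direct multiplication gives $AW=W'A+O(\epsilon)$, $A^TW'=WA^T+O(\epsilon)$ and

$$\|Wx\|^2=\|x\|^2-2(\zeta^Tx)(\zeta'^Tx),\tag{A.2}$$

with the analogous identity for $W'$. Both matrices thus have unit columns, and both fix $e_1$.

Consequently the vectors $W'u_i$ and $Wv_i$ form a bidiagonalization with unchanged coefficients and product errors $O(\epsilon)$. Its LSQR iterates are $d_i=Wx_i$. Since $TW=WT+O(\epsilon)$, we have $\|r(d_i)\|=\nu_i+O(\epsilon)$ for $1\le i<n$. With $\mu=s^{3J}/2$, the first inequality of the proposition holds for small $s$, and $\epsilon=o(\mu^a)$.

Finally, $\zeta^Tx_{n-1}\to1$, $\lambda\zeta'^Tx_{n-1}=-\nu_{n-1}\zeta'_n+O(\epsilon)$ and $\zeta'^Tx_n=O(\epsilon)$. By (A.1) and (A.2),

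$$\|d_{n-1}\|^2=\|x_n\|^2+(2+o(1))s^{3J},\qquad \|d_n\|^2=\|x_n\|^2+o(s^{3J}).$$

Since $x_n=A^{-1}b$, the second inequality follows. □
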